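# Ranks Determine Ratios: Simultaneous Inference for Mean Contrasts on an Unknown Scale in Split-Plot Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank procedures for factorial designs are usually aimed at relative effects, because contrasts of means appear to be out of reach for statistics that see only the order of the data. This paper shows that they are within reach. The observations may be an unknown monotone transformation of a shift model, with an unknown error distribution and arbitrary dependence within subjects. From the ranks alone, confidence sets are constructed for all ratios of mean contrasts. They have simultaneous coverage at every sample size, also with ties and weak denominators. For overlapping distributions without ties, their length has the same order as that of Fieller's interval on the true scale.

For rational contrasts, a wild bootstrap gives asymptotically exact multiple contrast tests. The ratios themselves are estimated at rate $\sqrt N$ by a rotation number. This estimator is asymptotically normal, with asymptotically exact bootstrap intervals, whenever the differences of the means are incommensurable. If they are commensurable, no regular estimator exists.

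**Keywords:** Multiple Comparisons, Rank Statistics, Ratios of Contrasts, Transformation Models, Wild Bootstrap

## 1 Introduction

Many questions in experiments with repeated measures concern the ratio of two effects. A new drug may be required to retain 80% of the advantage of the standard over placebo, or the treatment effect at the last visit may be compared with that at the first. If the response is recorded on a scale on which effects act as shifts, the intervals of Fieller (1954) and their simultaneous versions (Dilba et al., 2006) answer such questions. For pain ratings, questionnaire scores and many laboratory readings, this scale is unknown and only the order of the observations can be trusted.

Rank statistics use only the order, but they have been found unsuitable for general contrasts of means. The rank transform fails for hypotheses as basic as that of no interaction (Akritas, 1990; Thompson, 1991), and aligned ranks (Hodges & Lehmann, 1962) need the metric scale. Patel & Hoel (1973) treated the special case of two equal differences. Hypotheses were therefore reformulated in distribution functions (Akritas & Arnold, 1994) and in relative effects (Konietschke et al., 2012; Brunner et al., 2017; Dobler et al., 2026). In this line, Munzel (2009) and, for split-plot designs, Umlauft et al. (2017) proposed intervals for ratios of contrasts in relative effects. These ratios differ from the ratios of mean contrasts in which margins are usually stated, see Section 4.

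Transformation models do not close this gap. The $\sqrt N$-consistent procedures known to me require either a known error distribution (Cheng et al., 1995) or a continuously distributed regressor (Han, 1987; Sherman, 1993; Horowitz, 1996). A factorial design has no such regressor.

The aim of this work is rank-based inference for the mean contrasts themselves, with neither requirement. There are three main results.

1. Confidence sets for all ratios of contrasts have simultaneous coverage in finite samples and, without ties, the optimal order of length (Theorem 3.1).
2. Every finite family of rational mean contrasts has an asymptotically exact rank-based multiple contrast testing procedure (MCTP) (Theorem 3.3).
3. A ratio has a regular estimator if and only if the differences of the means are incommensurable. In that case, the wild bootstrap yields asymptotically exact simultaneous confidence intervals (SCIs) (Theorems 3.4 and 3.6).

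Several ideas are borrowed. That an order can determine an additive scale is classical in measurement theory, see Scott (1964) for linear inequalities and Levine (1970) for families of parallel curves. Compositions and orbits of quantile maps are used by Athey & Imbens (2006), D'Haultfœuille & Février (2015) and Torgovitsky (2015). Bands for such maps go back to Doksum & Sievers (1976), and a geometric view of Fieller's set is given by von Luxburg & Franz (2009). The rotation number is due to Poincaré; for its differentiability at irrational rotations, see Brunovský (1974) and Herman (1979). To my knowledge, the three results above are new.

Throughout, a contrast is a vector $\mathbf c$ whose entries sum to zero, and $\|\mathbf c\|=\frac12\sum_r|c_r|$. The $r$th unit vector is $\mathbf u_r$ and the vector of ones is $\mathbf 1$. Distribution functions are right-continuous.

Section 2 introduces the model, and Section 3 contains the procedures and the main results. Examples follow in Section 4 and a discussion in Section 5. All proofs are in the Appendix.

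## 2 Statistical Model and Identification

Consider $a$ groups with $n_1,\dots,n_a$ subjects, each observed $d$ times, and let $N=\sum_i n_i$. The $K=ad$ combinations of group and time are called *cells* and are numbered $r=1,\dots,K$. The size of the group of cell $r$ is also written $n_r$. The model is

$$X_{rk}=g(\mu_r+e_{rk}),\qquad k=1,\dots,n_r. \tag{2.1}$$

Here, $g$ is an unknown nondecreasing function, and every error has the same unknown continuous distribution function $F$. The error vectors of different subjects are independent and, within a group, identically distributed. The dependence within a subject is arbitrary and may differ between groups. Flat parts of $g$ produce ties, so ordered categorical data are included.

Let $F_r$ and $\widehat F_r$ be the true and the empirical distribution function of cell $r$, and put $\Delta=\max_r\mu_r-\min_r\mu_r$.

### 2.1 Hypotheses and confidence intervals

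The objects of interest are the hypotheses and ratios

$$H_{0,\ell}:\ \mathbf c_\ell'\boldsymbol\mu=0,\qquad \theta_\ell=\mathbf c_\ell'\boldsymbol\mu/\mathbf d_\ell'\boldsymbol\mu,\qquad \ell=1,\dots,q,$$

for contrasts $\mathbf c_\ell,\mathbf d_\ell$. If the errors have a mean, these are contrasts of the cell means on the latent scale. No moments are assumed unless stated.

Some link between the error distributions is needed to fix the scale. For every $t>0$, the variables $\exp\{t(\mu_r+e_{rk})\}$ form a scale family with medians proportional to $\exp(t\mu_r)$. Hence the ratios would not be identified if each cell had its own scale factor.

### 2.2 What the order determines

If $g$ and $F$ are strictly increasing, then

$$P_{rs}(u):=F_s(F_r^{-1}(u))=F\big(F^{-1}(u)+\mu_r-\mu_s\big). \tag{2.2}$$

The empirical version $\widehat P_{rs}=\widehat F_s\circ\widehat F_r^{-1}$, with $\widehat P_{rs}(0)=0$, depends only on the ranks. The usual pairwise relative effect is the integral of $P_{rs}$. The procedures below compose these maps, because composition adds the shifts.

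**Proposition 2.1.** *Let $g$ be strictly increasing, let $\Delta>0$, and let $F$ be strictly increasing on an interval of length greater than $\Delta$. If $(\tilde{\boldsymbol\mu},\tilde F,\tilde g)$ gives the same $F_1,\dots,F_K$ as $(\boldsymbol\mu,F,g)$, then $\tilde{\boldsymbol\mu}=\beta_0\mathbf 1+\beta_1\boldsymbol\mu$ with $\beta_1>0$.*

Thus all signs and ratios of contrasts are identified. Nothing more is identified, since $g$ absorbs increasing affine maps.

The length $\Delta$ cannot be reduced. If $F$ is supported on an interval of length $R<\Delta$ and $\boldsymbol\mu=(0,b,\Delta)'$ with $0<b<\Delta-R$, then increasing $\mu_3$ leaves all ranks unchanged.

## 3 Test Statistics and Confidence Intervals

### 3.1 Confidence intervals for ratios in finite samples

Put $\delta_r=\{\log(2K/\alpha)/(2n_r)\}^{1/2}$, and let $x_1<\dots<x_M$ be the distinct observed values. A quadruple $(m,m',r,s)$ with $1\le m,m'<M$ is called an *arrow* if

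$$\widehat F_r(x_{m'})+\delta_r<\widehat F_s(x_m)-\delta_s .$$

Let $\widehat{\mathcal C}$ be the set of all $\boldsymbol\nu\in\mathbb R^K$ for which there are real numbers $t_1,\dots,t_{M-1}$ with

$$t_{m'}-t_m<\nu_r-\nu_s\quad\text{for every arrow }(m,m',r,s). \tag{3.1}$$

This is a convex cone that depends only on the ranks. The hypothesis $\mathbf c'\boldsymbol\mu=0$ is rejected if no $\boldsymbol\nu\in\widehat{\mathcal C}$ satisfies it. The compatible confidence set for a ratio is

$$\widehat I(\mathbf c,\mathbf d)=\{\vartheta:\ (\mathbf c-\vartheta\mathbf d)'\boldsymbol\nu=0\text{ for some }\boldsymbol\nu\in\widehat{\mathcal C}\}.$$

If the cone is nonempty and $\mathbf d'\boldsymbol\nu>0$ on it, this set is an interval. Its end points are the values of two linear programs, which minimize and maximize $\mathbf c'\boldsymbol\nu$ under $\mathbf d'\boldsymbol\nu=1$ and the non-strict form of (3.1).

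To describe the accuracy, let $\delta=\max_r\delta_r$ and $\omega=\max_{r,x}P(X_{r1}=x)$. Call $\eta>0$ a *resolution* if, for some closed interval $J$ of length $\Delta$,

$$F(y)-F(y-\eta)>4\delta+\omega\quad\text{for all }y\in J. \tag{3.2}$$

**Theorem 3.1.** *For every design, all sample sizes and every distribution in model (2.1), the following statements hold jointly with probability at least $1-\alpha$.*

*(a) $\boldsymbol\mu\in\widehat{\mathcal C}$. Hence no true hypothesis is rejected, and $\theta=\mathbf c'\boldsymbol\mu/\mathbf d'\boldsymbol\mu\in\widehat I(\mathbf c,\mathbf d)$ for all contrasts $\mathbf c,\mathbf d$ with $\mathbf d'\boldsymbol\mu\ne0$.*

*(b) Let $\eta$ be a resolution. Every contrast with $\mathbf c'\boldsymbol\mu>\eta\|\mathbf c\|$ satisfies $\mathbf c'\boldsymbol\nu>0$ on $\widehat{\mathcal C}$. Consequently, whenever $|\mathbf d'\boldsymbol\mu|>\eta\|\mathbf d\|$,*

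$$|\vartheta-\theta|\le\frac{\eta\,\|\mathbf c-\theta\mathbf d\|}{|\mathbf d'\boldsymbol\mu|-\eta\|\mathbf d\|}\qquad\text{for all }\vartheta\in\widehat I(\mathbf c,\mathbf d). \tag{3.3}$$

If $F$ has a density of at least $f_0$ on an interval of length $\Delta+\eta$, then (3.2) holds as soon as $\eta>(4\delta+\omega)/f_0$. Without ties, $\eta$ is therefore of order $\{\log(K/\alpha)/\min_i n_i\}^{1/2}$.

For fixed $K$ and $\alpha$, this order is optimal even if $g$ is known. Take independent $N(0,\sigma^2)$ errors and $n_i=n$, and put $\mathbf b=\mathbf c-\vartheta\mathbf d$. The Euclidean distance from $\boldsymbol\mu$ to the hyperplane $\mathbf b'\boldsymbol\nu=0$ is $D=|\mathbf b'\boldsymbol\mu|/(\mathbf b'\mathbf b)^{1/2}$. By the Neyman–Pearson lemma, a valid confidence set excludes $\vartheta$ with probability at most $\Phi(\sqrt nD/\sigma-z_{1-\alpha})$.

A term for ties is also necessary. Let $g$ round down to integers, and let $0\le\mu_1<\mu_2<\mu_3<1$. The cell distributions depend only on the values $F(k-\mu_r)$, $k\in\mathbb Z$. Any other triple with the same ordering gives the same distributions, with $\tilde F$ obtained by interpolating these values.

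In split-plot designs, the error distribution often changes over time. Comparisons between groups remain possible in that case.

**Corollary 3.2.** *Let each time point have its own continuous error distribution, and use only arrows whose cells $r,s$ belong to the same time point. Then Theorem 3.1(a) holds. Part (b) holds for contrasts that sum to zero at each time point, if (3.2) is replaced by*

$$P(z-\eta<\mu_r+e_{r1}\le z)>4\delta+\omega$$

*for all $r$ and all $z$ in a closed interval of length $2\Delta_0$. Here, $\Delta_0$ is the largest difference between two means at the same time point.*

These sets are conservative. Asymptotically exact procedures are developed next.

### 3.2 Multiple contrast testing procedure and wild bootstrap

The remaining results use the following assumption.

**(A)** The function $g$ is strictly increasing, and $F$ has a continuous positive density $f$ on $\mathbb R$. The design and the error laws are fixed, and $N/n_i\to\kappa_i<\infty$.

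The vector $\boldsymbol\mu$ may depend on $N$.

A nonzero rational contrast $\mathbf c$ can be rescaled to have integer entries. It can then be written as $\sum_{l=1}^L(\mathbf u_{r_l}-\mathbf u_{s_l})$ with $L=\|\mathbf c\|$. Fix such a representation and a trimming constant $\tau\in(0,\frac12)$, and define

$$\widehat w(\mathbf c)=\tfrac12+\int_\tau^{1-\tau}\big\{\widehat P_{r_Ls_L}\circ\dots\circ\widehat P_{r_1s_1}(u)-u\big\}\,du .$$

For $L=1$ and without trimming, this is the Mann–Whitney statistic. By (2.2), it estimates

$$w(\mathbf c)=\tfrac12+\int_\tau^{1-\tau}\big\{F(F^{-1}(u)+\mathbf c'\boldsymbol\mu)-u\big\}\,du .$$

This effect is a strictly increasing function of $\mathbf c'\boldsymbol\mu$, and it equals $\frac12$ exactly when $\mathbf c'\boldsymbol\mu=0$.

As in Umlauft et al. (2017), each subject receives one Rademacher variable $\varepsilon_{ik}$ for all of its measurements. The subject gets weight $1+\varepsilon_{ik}$, so the bootstrap version $\widehat\vartheta^\varepsilon$ of a statistic $\widehat\vartheta$ is computed from the subjects with $\varepsilon_{ik}=1$. A statistic that is undefined is set to zero; this has probability tending to zero.

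Let $\widehat\sigma_\ell$ be the conditional median of $|\widehat\vartheta_\ell^\varepsilon-\widehat\vartheta_\ell|$ given the data. Let $c^\varepsilon(\alpha)$ be the conditional $(1-\alpha)$-quantile of $\max_\ell|\widehat\vartheta_\ell^\varepsilon-\widehat\vartheta_\ell|/\widehat\sigma_\ell$. The SCIs are

$$\big[\widehat\vartheta_\ell-c^\varepsilon(\alpha)\widehat\sigma_\ell;\ \widehat\vartheta_\ell+c^\varepsilon(\alpha)\widehat\sigma_\ell\big],\qquad\ell=1,\dots,q. \tag{3.4}$$

**Theorem 3.3.** *Assume (A) and $\boldsymbol\mu\to\boldsymbol\mu^0$. Let $\widehat\vartheta_\ell=\widehat w(\mathbf c_\ell)$ and $\vartheta_\ell=w(\mathbf c_\ell)$. Then $\sqrt N(\widehat{\boldsymbol\vartheta}-\boldsymbol\vartheta)$ converges to a centred normal law, and the conditional law of $\sqrt N(\widehat{\boldsymbol\vartheta}^\varepsilon-\widehat{\boldsymbol\vartheta})$ converges weakly in probability to the same limit. If the limiting variances are positive, the simultaneous coverage of (3.4) tends to $1-\alpha$.*

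The variances are positive if, for example, the error vectors have everywhere positive joint densities. Rejecting $H_{0,\ell}$ when its interval excludes $\frac12$ then controls the familywise error rate asymptotically in the strong sense, uniformly over bounded sets of $\boldsymbol\mu$. Alternatives of order $N^{-1/2}$ are detected with nontrivial power, since $w$ has a positive derivative in $\mathbf c'\boldsymbol\mu$. Hypotheses $(\mathbf c-\vartheta\mathbf d)'\boldsymbol\mu=0$ with rational contrasts and margins are covered, however small the denominator is.

### 3.3 Estimation of ratios

To estimate a ratio, the maps $\widehat P_{rs}$ are composed indefinitely, and the frequencies that keep the orbit bounded are recorded.

Fix $\gamma\in(0,1)$, and let $\widehat x$ be the $\gamma$-quantile of $K^{-1}\sum_r\widehat F_r$. The *bottom cell*, indexed by $-$, is the first cell for which $\widehat F_r(\widehat x)$ is within $N^{-1/4}$ of its maximum over $r$. The *top cell*, indexed by $+$, is defined in the same way with the minimum.

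For a probability vector $\mathbf v$ with positive entries, consider the following Markov chain on $[\widehat F_+(\widehat x),\widehat F_-(\widehat x)]$.

1. In state $u$, draw a cell $r$ according to $\mathbf v$ and put $x=\widehat F_r^{-1}(u)$.
2. If $x>\widehat x$, make a *top step* to $\widehat F_+(x)$. Otherwise, move to $\widehat F_-(x)$.
3. If the result lies outside the interval, replace it by the nearest end point.

After one step, the chain stays in a finite set. Let $\widehat\rho(\mathbf v)$ be the probability of a top step under a stationary law, for instance the Cesàro limit from the right end point. It depends only on the ranks, and it estimates $(\mathbf v'\boldsymbol\mu-\mu_-)/(\mu_+-\mu_-)$. Define

$$\widehat m_r=\widehat\rho\big(\tfrac12\mathbf u_r+\tfrac1{2K}\mathbf 1\big),\qquad \widehat\theta_\ell=\mathbf c_\ell'\widehat{\mathbf m}\big/\mathbf d_\ell'\widehat{\mathbf m}.$$

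A vector of means is called *commensurable* if all its differences are integer multiples of one number. For $K\ge3$, almost every vector is incommensurable.

Let $\widehat H_r$ be the empirical distribution function of the errors in cell $r$, and put $W_r=\sqrt N(\widehat H_r-F)/f$. For a limit $\boldsymbol\mu^0$ with range $\Delta$, let $x_0$ solve $K^{-1}\sum_rF(x_0-\mu_r^0)=\gamma$. Let $I=[x_0-\mu^0_+,\,x_0-\mu^0_-]$, let $I_r$ be its left part of length $\mu_r^0-\mu_-^0$, and put

$$\xi_r=\frac1\Delta\Big(\int_{I_r}W_+(y)\,dy+\int_{I\setminus I_r}W_-(y)\,dy-\int_IW_r(y)\,dy\Big).$$

**Theorem 3.4.** *Assume (A), $\boldsymbol\mu=\boldsymbol\mu^0+O(N^{-1/2})$ and $\mathbf d_\ell'\boldsymbol\mu^0\ne0$ for all $\ell$.*

*(a) $\widehat\theta_\ell-\theta_\ell=O_P(N^{-1/2})$.*

*(b) If $\boldsymbol\mu^0$ is incommensurable, then*

$$\sqrt N(\widehat\theta_\ell-\theta_\ell)=\frac{(\mathbf c_\ell-\theta_\ell\mathbf d_\ell)'\boldsymbol\xi}{\mathbf d_\ell'\boldsymbol\mu^0}+o_P(1), \tag{3.5}$$

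*and all conclusions of Theorem 3.3 hold for $\widehat\vartheta_\ell=\widehat\theta_\ell$ and $\vartheta_\ell=\theta_\ell$.*

If $\mathbf c_\ell$ and $\mathbf d_\ell$ are linearly independent, positive joint error densities again imply positive variances. Neither $g$ nor $f$ has to be estimated. For small effects, not knowing the scale costs almost nothing.

**Corollary 3.5.** *Assume (A) and errors with finite variance. Let $\boldsymbol\mu=t\boldsymbol\mu^0$, where $\boldsymbol\mu^0$ is incommensurable and $\mathbf d'\boldsymbol\mu^0\neq0$. Suppose that the ratio computed from the sample means of the latent variables $\mu_r+e_{rk}$ has asymptotic variance $V(t)>0$. For every $\zeta>0$, there is a finite set of levels $\gamma$ such that the average of the corresponding estimators $\widehat\theta$ has asymptotic variance at most $(1+\zeta)V(t)$ for all sufficiently small fixed $t>0$.*

### 3.4 Commensurable means

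The arithmetic condition in Theorem 3.4(b) is inherent in the problem. Call an estimator $T_N$ of $\theta(\boldsymbol\mu)=\mathbf c'\boldsymbol\mu/\mathbf d'\boldsymbol\mu$ *regular at $\boldsymbol\mu^0$* if the following holds for every $g$ and all error laws satisfying (A). Under $\boldsymbol\mu=\boldsymbol\mu^0+\mathbf h/\sqrt N$, the sequence $\sqrt N\{T_N-\theta(\boldsymbol\mu)\}$ has a limit law that does not depend on $\mathbf h$.

**Theorem 3.6.** *Let $\mathbf c,\mathbf d$ be linearly independent contrasts with $\mathbf d'\boldsymbol\mu^0\ne0$. An estimator that is regular at $\boldsymbol\mu^0$, whether rank-based or not, exists if and only if $\boldsymbol\mu^0$ is incommensurable.*

## 4 Examples

**Three-arm trials.** For placebo $P$, experimental treatment $E$ and reference $R$, the retained fraction is $\theta=(\mu_E-\mu_P)/(\mu_R-\mu_P)$. Let $p_r=K^{-1}\sum_s\int F_s\,dF_r$ be the usual relative effects. For standard exponential errors and $\boldsymbol\mu=(0,1.6,2)'$, one has $\theta=0.8$, whereas $(p_E-p_P)/(p_R-p_P)\approx0.746$. If the shifts are multiplied by a growing factor, the latter ratio tends to $\frac12$ for every $\theta\in(0,1)$.

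The margin $0.8$ corresponds to the contrast $5\mu_E-4\mu_R-\mu_P$. Theorem 3.3 tests it by composing $\widehat P_{EP}$ with four copies of $\widehat P_{ER}$. By Theorem 3.6, $\theta$ has a regular estimator exactly when it is irrational.

**Regression on factors.** Let $\mu_r=\mathbf z_r'\boldsymbol\beta$, where the design points $\mathbf z_r$ do not lie in an affine hyperplane. Every component of $\boldsymbol\beta$ is then a contrast of $\boldsymbol\mu$. Hence, under (A), a nonzero $\boldsymbol\beta$ is estimable up to scale at rate $\sqrt N$, although the transformation and the error distribution are unknown and all regressors are discrete.

## 5 Discussion and Conclusion

If effects act as shifts on some scale and the cell distributions overlap, the ranks determine every sign and every ratio of mean contrasts on that scale. They do so at the parametric rate and under arbitrary dependence within subjects.

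The results have three limitations. First, model (2.1) is narrower than that of Umlauft et al. (2017), who allow arbitrary cell distributions. An empty cone $\widehat{\mathcal C}$ rejects the model at level $\alpha$, but under misspecification a nonempty cone can be misleadingly narrow. Second, the bootstrap intervals of Theorem 3.4 are justified only at incommensurable means, so Theorem 3.1 should be used when a uniform guarantee is required. Third, small-sample behaviour of the bootstrap and the efficiency bound at fixed effects have not been studied here.

## Appendix A: Technical Details

The one-dimensional case of Steinitz's rearrangement lemma will be used. *Real numbers $D_1,\dots,D_L$ with sum zero can be ordered so that all partial sums lie in $[\min_l D_l,\max_l D_l]$.* To see this, choose a nonpositive remaining term whenever the current sum is nonnegative, and a positive one otherwise.

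**Lemma A.1.** *Let $\mathbf c\ne\mathbf 0$ be an integer contrast, $L=\|\mathbf c\|$ and $\eta'=\mathbf c'\boldsymbol\mu/L$. Let $J$ be a closed interval of length $\Delta$. There are a representation $\mathbf c=\sum_{l=1}^L(\mathbf u_{r_l}-\mathbf u_{s_l})$, points $y_1,\dots,y_L\in J$ and points $z_0,\dots,z_L$ with $z_L=z_0$ such that*

$$z_{l-1}-\mu_{s_l}=y_l,\qquad z_l-\mu_{r_l}=y_l-\eta',\qquad l=1,\dots,L.$$

*Proof.* List the cells with positive coefficients as $r_1,\dots,r_L$ and those with negative coefficients as $s_1',\dots,s_L'$, with multiplicities and in increasing order of their means. The numbers $D_l=\mu_{r_l}-\mu_{s_l'}-\eta'$ sum to zero. For $l>k$,

$$D_l-D_k=(\mu_{r_l}-\mu_{r_k})-(\mu_{s'_l}-\mu_{s'_k})$$

is a difference of two numbers in $[0,\Delta]$. Thus $\max_l D_l-\min_l D_l\le\Delta$.

After rearranging the pairs $(r_l,s_l')$, there are therefore points $y_1,\dots,y_{L+1}\in J$ with $y_{l+1}=y_l+D_l$ and $y_{L+1}=y_1$. Reading indices modulo $L$, put $s_{l+1}=s_l'$ and $z_l=y_l-\eta'+\mu_{r_l}=y_{l+1}+\mu_{s_{l+1}}$. ∎

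**Lemma A.2.** *Under (A), for bounded $\boldsymbol\mu$ and uniformly for $y$ in compact sets,*

$$F^{-1}\big(\widehat P_{rs}(F(y))\big)=y+\mu_r-\mu_s+N^{-1/2}\{W_s(y+\mu_r-\mu_s)-W_r(y)\}+o_P(N^{-1/2}).$$

*Proof.* By Donsker's theorem, each $W_r$ is bounded in probability and asymptotically equicontinuous on compact sets. For a continuous positive density, the expansion of the quantile process (van der Vaart, 1998, Lemma 21.4 and Theorem 20.8) gives

$$\widehat H_r^{-1}(F(y))=y-N^{-1/2}W_r(y)+o_P(N^{-1/2})$$

uniformly on compact sets. By the mean value theorem, $F^{-1}(\widehat H_s(y))=y+N^{-1/2}W_s(y)+o_P(N^{-1/2})$ in the same sense. Since $\widehat P_{rs}(u)=\widehat H_s(\widehat H_r^{-1}(u)+\mu_r-\mu_s)$, the claim follows by composition and equicontinuity. ∎

**Lemma A.3.** *Assume (A). Suppose that, for all sequences of sample sizes and means under consideration,*

$$\sqrt N(\widehat\vartheta_\ell-\vartheta_\ell)=\sum_r\int W_r\,d\lambda_{\ell r}+o_P(1),$$

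*where the $\lambda_{\ell r}$ are fixed finite signed measures with compact support. Then the conclusions of Theorem 3.3 hold. If the error vectors have positive joint densities and $\lambda_{\ell r}\neq0$ for some $r$, the $\ell$th limiting variance is positive.*

*Proof.* Put $\psi_{\ell r}(e)=\int\{1(e\le y)-F(y)\}f(y)^{-1}\,d\lambda_{\ell r}(y)$. Let $\boldsymbol\psi_{ik}$ have components $\sum_r\psi_{\ell r}(e_{rk})$, with the sum over the cells of group $i$. These vectors are bounded, centred and independent, and

$$\widehat{\boldsymbol\vartheta}-\boldsymbol\vartheta=\sum_in_i^{-1}\sum_k\boldsymbol\psi_{ik}+o_P(N^{-1/2}).$$

The normal limit with covariance $\sum_i\kappa_i\operatorname{Cov}(\boldsymbol\psi_{i1})$ follows.

Given the multipliers, the retained subjects form a sample from the same model, with sizes $n_i(1+\bar\varepsilon_i)/2$ and $\bar\varepsilon_i\to0$. The expansion therefore also holds for this sample. Subtraction gives

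$$\widehat{\boldsymbol\vartheta}^\varepsilon-\widehat{\boldsymbol\vartheta}=\sum_in_i^{-1}\sum_k\varepsilon_{ik}\boldsymbol\psi_{ik}+o_P(N^{-1/2}).$$

By Markov's inequality, the remainder is also negligible conditionally, in probability. The law of large numbers and the Lindeberg–Feller theorem give the same normal limit for the leading term, conditionally on the data.

If all variances are positive, the standardized maximum modulus of the limit has a continuous distribution function that is strictly increasing on $(0,\infty)$. Hence $\sqrt N\widehat\sigma_\ell$ and $c^\varepsilon(\alpha)$ converge in probability, and the coverage tends to $1-\alpha$.

Finally, if $\lambda_{\ell r}\ne0$, then $\psi_{\ell r}$ is not almost everywhere constant. Under a positive joint density, a sum of functions of the separate coordinates is constant only if each of them is. ∎

## Appendix B: The Proofs

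For a nondecreasing $g$, put $t(x)=\sup\{y:g(y)\le x\}\in[-\infty,\infty]$. Since $F$ is continuous,

$$F_r(x)=F(t(x)-\mu_r). \tag{B.1}$$

### Proof of Proposition 2.1

Let $\mathbf c$ be an integer contrast with $\mathbf c'\boldsymbol\mu>0$. Apply Lemma A.1 with $J$ in the interior of the interval on which $F$ is strictly increasing. Then

$$F_{r_l}(g(z_l))=F(y_l-\eta')<F(y_l)=F_{s_l}(g(z_{l-1})).$$

By (B.1) for the second parameter,

$$\tilde t(g(z_l))-\tilde\mu_{r_l}<\tilde t(g(z_{l-1}))-\tilde\mu_{s_l}.$$

Every $\tilde t(g(z_l))$ appears on both sides of these inequalities and is therefore finite. Summation over $l$ gives $\mathbf c'\tilde{\boldsymbol\mu}>0$.

Rational contrasts are dense in the space of contrasts. So the nonzero linear form $\mathbf c\mapsto\mathbf c'\tilde{\boldsymbol\mu}$ is nonnegative on the half-space $\mathbf c'\boldsymbol\mu>0$, and the two forms are positively proportional. ∎

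### Proof of Theorem 3.1

The inequality of Massart (1990) states that $P(\sup_x|\widehat F_r(x)-F_r(x)|>\delta_r)\le2\exp(-2n_r\delta_r^2)$, which equals $\alpha/K$. Hence, with probability at least $1-\alpha$, all $K$ bands hold. The rest of the proof takes place on this event.

(a) For $m<M$, the number $t_m=t(x_m)$ is finite, because $g$ takes both values $x_m$ and $x_M$. An arrow $(m,m',r,s)$ implies $F_r(x_{m'})<F_s(x_m)$. By (B.1), $t_{m'}-\mu_r<t_m-\mu_s$, which is (3.1) with $\boldsymbol\nu=\boldsymbol\mu$.

(b) First let $\mathbf c$ be an integer contrast with $\eta'=\mathbf c'\boldsymbol\mu/\|\mathbf c\|>\eta$, and apply Lemma A.1 with $J$ from (3.2). Monotonicity of $g$ gives

$$F(z-\mu_r)\le F_r(g(z))\le F(z-\mu_r)+\omega .$$

Therefore

$$\widehat F_{r_l}(g(z_l))+\delta_{r_l}\le F(y_l-\eta)+\omega+2\delta<F(y_l)-2\delta\le\widehat F_{s_l}(g(z_{l-1}))-\delta_{s_l}. \tag{B.2}$$

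Let $m_l$ be the number of distinct observed values not exceeding $g(z_l)$, so that $m_L=m_0$. By (B.2), $m_l<M$ and $m_{l-1}\ge1$ for all $l$. Thus every $(m_{l-1},m_l,r_l,s_l)$ is an arrow. Adding the inequalities (3.1) along this cycle cancels the numbers $t_m$ and leaves $\mathbf c'\boldsymbol\nu>0$ for every $\boldsymbol\nu\in\widehat{\mathcal C}$.

The set $\{\mathbf c:\mathbf c'\boldsymbol\mu>\eta\|\mathbf c\|\}$ is open in the space of contrasts. A linear form that is positive at all its rational points is positive on the whole set. This proves the first claim.

If $\vartheta\in\widehat I(\mathbf c,\mathbf d)$, apply that claim to $\pm(\mathbf c-\vartheta\mathbf d)$. This yields

$$|\vartheta-\theta|\,|\mathbf d'\boldsymbol\mu|\le\eta\|\mathbf c-\vartheta\mathbf d\|\le\eta\|\mathbf c-\theta\mathbf d\|+\eta|\vartheta-\theta|\,\|\mathbf d\|,$$

and (3.3) follows. ∎

### Proof of Corollary 3.2

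The proof of (a) compares only the two cells of an arrow and is unchanged.

For (b), write an integer contrast as a sum of $L=\|\mathbf c\|$ terms $\mathbf u_{r_l}-\mathbf u_{s_l}$, where $r_l$ and $s_l$ belong to the same time point. The numbers $D_l=\mu_{r_l}-\mu_{s_l}-\eta'$ sum to zero and have range at most $2\Delta_0$. After rearrangement, a closed walk $z_l=z_{l-1}+D_l$ fits into the given interval. Since

$$P(\mu_{r_l}+e_{r_l1}\le z_l)=P(\mu_{s_l}+e_{s_l1}\le z_{l-1}-\eta'),$$

inequality (B.2) holds with $y_l=z_{l-1}-\mu_{s_l}$ and the error distribution of that time point. The proof ends as before. ∎

### Proof of Theorem 3.3

Put $y_0=F^{-1}(u)$ and $y_l=y_{l-1}+\mu^0_{r_l}-\mu^0_{s_l}$. For $u\in[\tau,1-\tau]$, these points stay in a compact set. Apply Lemma A.2 $L$ times, using equicontinuity to replace the arguments of the processes $W_r$ by their limits. Applying $F$ and integrating then gives

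$$\sqrt N\{\widehat w(\mathbf c)-w(\mathbf c)\}=\int_\tau^{1-\tau}f(y_L)\sum_{l=1}^L\{W_{s_l}(y_l)-W_{r_l}(y_{l-1})\}\,du+o_P(1).$$

Lemma A.3 applies. No cell is both an $r_l$ and an $s_k$, so the measure belonging to cell $r$ is nonzero whenever $c_r\ne0$. ∎

### Proof of Theorem 3.4

The estimator depends only on the ranks, so $g$ may be taken to be the identity. Then $\widehat x\to x_0$ in probability. The difference $\widehat F_r(\widehat x)-\widehat F_s(\widehat x)$ is $O_P(N^{-1/2})$ if $\mu_r^0=\mu_s^0$, and it has a nonzero limit otherwise. With probability tending to one, the bottom and top cells are therefore the first minimizer and the first maximizer of $\boldsymbol\mu^0$.

Transform the states by $F^{-1}$. The state interval becomes an interval $I_N$ whose end points converge in probability to those of $I$. For the stationary chain, let $Y$ be the present state, $R$ the cell drawn, $S\in\{-,+\}$ the type of step and $Y'$ the next state. Write $E^*$ and $P^*$ for expectation and probability given the data. All remainders below are uniform over states.

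*Step 1: the balance equation.* By Lemma A.2, the next state before truncation is

$$Y''=Y+\mu_R-\mu_S+N^{-1/2}\{W_S(Y+\mu_R-\mu_S)-W_R(Y)\}+o_P(N^{-1/2}).$$

In a top step, $x>\widehat x$, so $Y''$ is not below the left end point of $I_N$. Moreover, $Y''\le Y+O_P(N^{-1/2})$, because $\mu_R\le\mu_++O(N^{-1/2})$. The other type of step is symmetric. Hence

$$|Y'-Y''|\le O_P(N^{-1/2})\,1(Y'\in\partial I_N).$$

By equicontinuity, the argument of $W_S$ may be replaced by $Y'$. Stationarity gives $E^*Y'=E^*Y$, and $P^*(S=+)=\widehat\rho(\mathbf v)$. Consequently,

$$\begin{aligned}&\sqrt N\{(\mu_+-\mu_-)\widehat\rho(\mathbf v)-(\mathbf v'\boldsymbol\mu-\mu_-)\}\\&\qquad=E^*\{W_S(Y')-W_R(Y)\}+O_P(1)\,P^*(Y'\in\partial I_N)+o_P(1).\end{aligned} \tag{B.3}$$

The right side is $O_P(1)$. Thus $2(\mu_+-\mu_-)\mathbf b'\widehat{\mathbf m}=\mathbf b'\boldsymbol\mu+O_P(N^{-1/2})$ for every contrast $\mathbf b$, which proves (a).

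*Step 2: equidistribution.* Let $\rho_r=(\mu_r^0-\mu_-^0)/\Delta$. Modulo $\Delta$, one has $Y'=Y+\Delta\rho_R+o_P(1)$, where $R$ is independent of $Y$. Stationarity therefore gives, for every integer $k\neq0$,

$$\Big\{1-\sum_rv_r\exp(2\pi\mathrm ik\rho_r)\Big\}\,E^*\exp(2\pi\mathrm ikY/\Delta)=o_P(1).$$

If $\boldsymbol\mu^0$ is incommensurable, some $\rho_r$ is irrational. All $v_r$ are positive, so the factor in braces has positive real part. Hence all nontrivial Fourier coefficients tend to zero, and $Y$ modulo $\Delta$ converges weakly in probability to the uniform law.

The interval $I$ has length $\Delta$, and the uniform law has no atom at its identified end points. It follows that the law of $Y$ itself converges to the uniform law on $I$. Since $Y'$ has the same law as $Y$, also $P^*(Y'\in\partial I_N)=o_P(1)$.

*Step 3: the limit.* A top step occurs if $Y+\mu_R^0>x_0+o_P(1)$. In the limit, $Y$ is uniform on $I$, and $S=+$ exactly when $Y+\mu^0_R>x_0$. Given $R=r$, the next state $Y'=Y+\mu_r^0-\mu_S^0$ is then uniform on $I$, and $S=+$ exactly when $Y'\in I_r$.

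By equicontinuity, the processes $W_r$ are uniformly approximated in probability by their linear interpolants on a fixed fine grid. The coefficients of the interpolants are $O_P(1)$. Hence $E^*$ in (B.3) may be replaced by integration under the limit law, at a cost of $o_P(1)$. The right side of (B.3) is thus $\mathbf v'\boldsymbol\xi+o_P(1)$, and

$$2(\mu_+-\mu_-)\mathbf b'\widehat{\mathbf m}=\mathbf b'\boldsymbol\mu+N^{-1/2}\mathbf b'\boldsymbol\xi+o_P(N^{-1/2})$$

for every contrast $\mathbf b$. Taking the quotient for $\mathbf b=\mathbf c_\ell$ and $\mathbf b=\mathbf d_\ell$ gives (3.5), and Lemma A.3 applies.

Finally, let $\mathbf b=\mathbf c_\ell-\theta_\ell(\boldsymbol\mu^0)\mathbf d_\ell$. Then $\sum_rb_r=\sum_rb_r\rho_r=0$. In $\mathbf b'\boldsymbol\xi$, the process $W_r$ is therefore integrated against a signed measure on $I$ of total mass $-b_r$. This measure is nonzero for some $r$ if $\mathbf b\ne\mathbf 0$. ∎

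### Proof of Corollary 3.5

The vector $\mathbf b=\mathbf c-\theta\mathbf d$ does not depend on $t$. Apart from the common factor $1/\mathbf d'\boldsymbol\mu$, the ratio of latent means has influence function $b_r(e-\mathbb Ee)$ in cell $r$.

As $t\to0$, the interval $I$ shrinks to the point $F^{-1}(\gamma)$. The signed measures at the end of the previous proof keep their mass $-b_r$ and have bounded total variation. The influence function of $\mathbf b'\boldsymbol\xi$ in cell $r$ thus converges in $L^2$ to

$$b_r\,\frac{\gamma-1\{e\le F^{-1}(\gamma)\}}{f(F^{-1}(\gamma))}.$$

Averages over increasingly fine equidistant grids of $\gamma\in[\tau,1-\tau]$ converge in $L^2$ to $b_r(e^\tau-\mathbb Ee^\tau)/(1-2\tau)$, where $e^\tau$ is $e$ Winsorized at the quantiles $\tau$ and $1-\tau$. As $\tau\to0$, this tends to $b_r(e-\mathbb Ee)$ in $L^2$. Choose first $\tau$, then the grid, and then $t$. ∎

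### Proof of Theorem 3.6

If $\boldsymbol\mu^0$ is incommensurable, (3.5) shows that $\widehat\theta$ is regular.

Now let $\boldsymbol\mu^0$ be commensurable. After an affine change of the latent scale, all $\mu_r^0$ lie in $2\pi\mathbb Z$. Choose $\mathbf h$ with

$$\dot\theta:=\{\mathbf c-\theta(\boldsymbol\mu^0)\mathbf d\}'\mathbf h/\mathbf d'\boldsymbol\mu^0\ne0 .$$

For $|\beta|<1$, define

$$\phi_\beta(y)=\sqrt{1-\beta^2}\int_0^y\frac{dz}{1+\beta\cos z}.$$

This is an increasing diffeomorphism with $\phi_\beta(y+2\pi)=\phi_\beta(y)+2\pi$. Let the $Z_{rk}$ be independent standard normal variables, and take $e_{rk}=\phi_\beta(Z_{rk})$ and $g=\phi_\beta^{-1}$. Assumption (A) holds. At $\boldsymbol\mu^0$, the observations are $X_{rk}=\mu_r^0+Z_{rk}$ for every $\beta$.

For fixed $\beta$, this model is a one-to-one transformation of a location family with a smooth density and finite Fisher information. Its score, written in terms of $z=Z_{rk}$, is

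$$(1-\beta^2)^{-1/2}\{z+\beta(z\cos z+\sin z)\}.$$

The family $\boldsymbol\mu^0+t\mathbf h/\sqrt N$, $t\in\mathbb R$, is therefore locally asymptotically normal (van der Vaart, 1998, Chapter 7). Its central sequence is $(A_N+\beta B_N)/\sqrt{1-\beta^2}$, where

$$A_N=N^{-1/2}\sum_{r,k}h_rZ_{rk},\qquad B_N=N^{-1/2}\sum_{r,k}h_r(Z_{rk}\cos Z_{rk}+\sin Z_{rk}).$$

The last step follows the method of van der Vaart (1991) and Hirano & Porter (2012). Suppose that $T_N$ is regular. Along a subsequence, $(\sqrt N\{T_N-\theta(\boldsymbol\mu^0)\},A_N,B_N)$ converges under $\boldsymbol\mu^0$ to some $(T,A,B)$, whose law does not depend on $\beta$. Put $D_\beta=(A+\beta B)/\sqrt{1-\beta^2}$. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) and regularity give, for all real $u$ and $t$,

$$\mathbb E\exp\big(\mathrm iuT+tD_\beta-\tfrac12t^2\operatorname{Var}D_\beta\big)=\exp(\mathrm iut\dot\theta)\,\mathbb E\exp(\mathrm iuT).$$

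Since $D_\beta$ is normal, both sides may be differentiated at $t=0$. This yields

$$\mathbb E\{A\exp(\mathrm iuT)\}+\beta\,\mathbb E\{B\exp(\mathrm iuT)\}=\mathrm iu\dot\theta\,\sqrt{1-\beta^2}\;\mathbb E\exp(\mathrm iuT),\qquad|\beta|<1.$$

The left side is affine in $\beta$. For small $u\ne0$, the right side is a nonzero multiple of $\sqrt{1-\beta^2}$, which is a contradiction. ∎
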